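# The Round–Sample Trade-off for Fourier Set Query

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Fourier set query problem, we must estimate $k$ prescribed Fourier coefficients of $x\in\mathbb C^n$ from few entries of $x$. Fast algorithms work in rounds, and each round reads $x$ along one arithmetic progression. The algorithm of Gao, Song and Sun uses $\log k$ rounds. We ask how many are needed.

Without noise, one progression of length $k$ is enough. With noise, in the usual regime of polynomial length and precision, we show that the sample complexity with $R$ progressions is
$$k^{1+\frac{1}{2^R-1}\pm o(1)}.$$
The lower bound holds for an explicit query set, against adaptive algorithms with unlimited time. It comes from a new Kakeya-type construction. We also show that $\Theta(\log\log k)$ progressions are necessary and sufficient to reach $O(k)$ samples at constant accuracy.

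## 1 Introduction

Sparse Fourier algorithms are usually compared by running time and by number of samples. The shape of the sample set matters too. Most fast algorithms sample along arithmetic progressions, since one short FFT of such samples hashes the spectrum into bins. A progression is also what a uniform sampler at a fixed rate produces. The number of progressions therefore counts both the hashing rounds and the samplers that an algorithm needs.

We study this resource for the set query problem, which was introduced by Price [Pri11] and brought to the Fourier setting by Kapralov [Kap17]. The input is a vector $x\in\mathbb C^n$ and a set $S$ of $k$ frequencies. With probability at least $9/10$, the output $x'$ must satisfy
$$\|(x'-\widehat x)_S\|_2^2\le \epsilon\|\widehat x_{\overline S}\|_2^2+\delta\|\widehat x\|_1^2. \tag{1}$$
Gao, Song and Sun [GSS22] achieve this with $O(\epsilon^{-1}k\log(n/\delta))$ samples and time. Each of their $\log k$ rounds reads a fresh random progression and removes the frequencies that it isolates. This suggests a question.

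> *How many samples does Fourier set query need if only $R$ progressions may be read?*

Counting hash collisions does not answer it. If $\widehat x$ is supported on $S$, any $k$ consecutive samples determine $\widehat x$ through a Vandermonde system. Even with noise, two frequencies in one bin can often be separated by super-resolution. An algorithm may also choose its progressions after looking at $S$ and at earlier samples, and may decode them jointly. We show that none of this improves the worst-case exponent obtained by isolating and removing frequencies.

| Reference | Progressions | Samples | Time |
|---|---|---|---|
| [HIKP12] | $\operatorname{polylog} n$ | $\epsilon^{-1}k\log^2 n$ | $\epsilon^{-1}k\log^2 n$ |
| [Kap17] | $\operatorname{polylog} n$ | $\epsilon^{-1}k$ | $\epsilon^{-1}k\operatorname{polylog} n$ |
| [GSS+22] | unstructured samples | $\epsilon^{-1}k$ | $\operatorname{poly}(k/\epsilon)$ |
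| [GSS22] | $\log k$ | $\epsilon^{-1}k\log n$ | $\epsilon^{-1}k\log n$ |
| Theorem 3.3 | $R$ | at least $k^{1+1/(2^R-1)-o(1)}$ | any |
| Theorem 3.4 | $R$ | $(k^{1+1/(2^R-1)}+\epsilon^{-1}k)\log n$ | same as samples |
| Theorem 3.5 | $\log\log k$ | $\epsilon^{-1}k$ | $\operatorname{poly}(k/\epsilon)$ |

*Table 1: Bounds at polynomial precision, with constant factors omitted.*

Our contributions are the following.

- We prove that $R$ progressions require $k^{1+1/(2^R-1)-o(1)}$ samples. The exponents for one, two and three progressions are $2$, $4/3$ and $8/7$. This is the main result. We know of no earlier superlinear lower bound in this model.
- We match the exponent for every $R$ with a fast algorithm. At $R=\lceil\log\log 2k\rceil$, it has the sample and time bounds of [GSS22].
- We show that $O(k/\epsilon)$ samples on $O(\log\log k)$ progressions suffice, even for $\delta=0$.

**Roadmap.** Section 2 discusses earlier work. Section 3 states the problem and the results, and Section 4 outlines the proofs. Section 5 collects notation and tools. Section 6 proves the lower bound, and Section 7 analyzes the algorithms. Section 8 concludes.

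## 2 Related Work

**Sparse Fourier transform and set query.** Random dilations, flat filters and subtraction inside the bins are used in [HIKP12]. Our fast algorithm is the loop of [GSS22] with overlapping bins and a different schedule. Doubly exponential decay under rehashing is familiar from multilevel hashing [BK90] and also appears in [Kap17]. The algorithm of [Kap17] takes $O(k/\epsilon)$ samples, chosen independently of $S$, when the signal-to-noise ratio is polynomial. The algorithm of [GSS+22] removes that assumption, using unstructured samples that depend on $S$. Kämmerer [Käm17] reconstructs multivariate trigonometric polynomials from unions of rank-1 lattices. On a lattice, two frequencies are either orthogonal or identical, so super-resolution plays no role.

**Super-resolution.** Vandermonde matrices become ill-conditioned when their nodes are too close [Moi15]. For clustered nodes, the least singular value decays at a rate governed by the cluster size [BDGY20]. We use the standard Taylor expansion behind this fact. Our task is to build one frequency set that has large, compatible clusters under every choice of $R$ sampling rates.

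**Kakeya-type sets.** Alon, Bukh and Sudakov [ABS09] construct sets of size $O(N^{1-1/q})$ containing a translate of every $q$-element subset of $\mathbb Z_N$. We borrow their method of choosing the translate digit by digit. Tao [Tao25] shows that sum-difference exponents tend to $2$ for slopes of high rational complexity. The case $R=1$ of our Lemma 6.1 is a quantitative instance of that phenomenon. Bakshi, Conway, Komlós, Kuszmaul and Westover [BCK+26] use arithmetic Kakeya sets to force large loads in linear hashing. Our new ingredient is a construction for $R$-dimensional grids with many points on each side.

## 3 Fourier set query with few progressions

### 3.1 The problem

**Definition 3.1 (Pattern).** An $(R,K,m)$-*pattern* in $\mathbb Z_n$ or $\mathbb R$ is a set
$$\bigcup_{i=1}^{R}\bigcup_{l=1}^{K}\{a_{i,l}+u\theta_i:\ u=0,1,\dots,m_{i,l}-1\},\qquad \sum_{i,l}m_{i,l}\le m.$$
So there are $R$ steps, not necessarily distinct, and each is used from at most $K$ starting points. The case $K=1$ is a union of $R$ progressions of total length at most $m$.

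**Definition 3.2 (Main problem).** An $(R,K,m)$-*algorithm* is a randomized algorithm such that, in every execution, the positions it reads lie in some $(R,K,m)$-pattern. The pattern may depend on $S$ and on the values read. We seek the least $m$ for which such an algorithm achieves (1) with probability $9/10$ for all $x$ and all $S$ of size $k$.

### 3.2 Our results

Logarithms are to base $2$. Time counts arithmetic operations, with roots of unity available at unit cost.

**Theorem 3.3 (Main result).** *Let $k\ge 2^{10}$, $n\ge k^3$ and $R,K\ge1$ be integers, and put $\Lambda=K^{1/3}(\log k\cdot\log\log k)^{2/3}$. There is an explicit set $S\subset\mathbb Z_n$ of size $k$ with the following property. If $0\le\epsilon\le k$, $0\le\delta\le1/n$ and*
$$m\le k^{1+\frac1{2^R-1}}\cdot 2^{-30\Lambda}, \tag{2}$$
*then every $(R,K,m)$-algorithm has an input $x$ on which (1) holds with probability at most $13/\sqrt k$.*

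The loss $2^{30\Lambda}$ is $k^{o(1)}$ whenever $K=o(\log k/(\log\log k)^2)$. In this range, new starting points cannot substitute for new steps. Since $\epsilon$ may be as large as $k$, the theorem also applies to $\ell_2/\ell_2$ sparse Fourier transforms with approximation factor up to $\sqrt k$.

**Theorem 3.4 (Fast algorithm).** *Let $n$ be a power of two, $k\ge2$, $R\ge1$ and $\epsilon,\delta\in(0,1)$. Fourier set query can be solved from at most $R$ progressions, with sample complexity and expected running time*
$$O\Big(\big(k^{1+\frac1{2^R-1}}+\epsilon^{-1}k\big)\log(n/\delta)\Big).$$

**Theorem 3.5 (Linear sample complexity).** *Let $n$ be a power of two, $k\ge2$ and $\epsilon\in(0,1)$. Fourier set query with $\delta=0$ can be solved in $\operatorname{poly}(k/\epsilon)$ time, from $O(k/\epsilon)$ samples on at most $\lceil\log_{3/2}\log 2k\rceil$ progressions.*

In both algorithms the constants are absolute, and the progressions can be drawn before $S$ is known.

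**Corollary 3.6.** *Fix $\epsilon\in(0,1)$. Let $n$ be a power of two with $k^3\le n\le k^{O(1)}$, and let $n^{-O(1)}\le\delta\le1/n$.*

1. *The sample complexity with $R$ progressions is $k^{1+1/(2^R-1)\pm o(1)}$, uniformly in $R$.*
2. *There is a constant $C=C(\epsilon)$ such that, for every sample budget between $Ck$ and $k\cdot2^{(\log k)^{2/3}}$, the least sufficient number of progressions is $\Theta(\log\log k)$.*

## 4 Technique Overview

**Technique I: Hiding a signal from $R$ progressions.** Consider a progression of step $\theta$ and length $m$. By Dirichlet's theorem, some $d\le N$ has $d\theta$ within $1/N$ of an integer. For small integers $h_0,\dots,h_\ell$, the frequencies $dh_0,\dots,dh_\ell$ then form a tight cluster on this progression. A suitable unit combination of them has size roughly $(m/N)^{\ell}$ at every sample.

The product of $R$ such signals is small on $R$ progressions. After modulation, its spectrum is a grid
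$$\{f+d_1h_{1,j_1}+\dots+d_Rh_{R,j_R}:\ 0\le j_1,\dots,j_R\le\ell\}.$$
We therefore want a small set $S$ that contains a translate of this grid for every $d_1,\dots,d_R$.

**Technique II: A grid costs about as much as a cube.** For $\ell=1$ the grid is a cube with $2^R$ vertices, and [ABS09] gives $|S|\approx N^{1-2^{-R}}$. This is not enough. To hide under noise, the signal must have size below $m^{-1/2}$, which for $\ell=1$ requires $m<N^{2/3}$. For $R\ge2$, the resulting bound is smaller than $k$. We need $\ell\to\infty$, but a set containing all shapes with $(\ell+1)^R$ points is then too large.

We take $h_{i,j}$ proportional to $1/(s_i+j)$. After multiplication by $\prod_i(s_i+j_i)$, a grid point becomes a *multilinear* function of $(j_1,\dots,j_R)$. This function has only $2^R$ coefficients, however large $\ell$ is. Controlling their digits controls the whole grid, and the exponent $1-2^{-R}$ survives. The uneven spacing is essential: a set containing three-term progressions with $N$ distinct differences has size $\Omega(N^{6/11})$ [KT99].

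**Technique III: Removing the large offset event.** In [GSS22], a frequency can miss a round because it lands near the edge of a bin. Overlapping bins remove this event. Then only collisions remain, and a round with $B$ bins reduces $p$ unresolved frequencies to $O(p^2/B)$. Iterating $R$ times gives the exponent in the lower bound.

**Technique IV: Filters with exact zeros.** For Theorem 3.5, we multiply a Lagrange polynomial by a rapidly decaying window. This follows the classical construction of biorthogonal functions as a product times a multiplier, with the window of Ingham [Ing34]. We show that, after a random dilation, most Lagrange polynomials grow slowly enough for the window to dominate.

## 5 Preliminary

### 5.1 Notations

Let $\mathbf i=\sqrt{-1}$, $e(\theta)=e^{2\pi\mathbf i\theta}$ and $\omega=e(1/n)$. For real $\theta$, let $\|\theta\|$ be the distance to the nearest integer. Vectors are indexed by $\mathbb Z_n$, and $|j|=n\|j/n\|$ for $j\in\mathbb Z_n$. The Fourier transform is unitary:
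$$\widehat x_f=n^{-1/2}\sum_t x_t\omega^{-ft},\qquad x_t=n^{-1/2}\sum_f\widehat x_f\omega^{ft}.$$
The vector $x_S$ agrees with $x$ on $S$ and vanishes on the complement $\overline S$. In the proofs, $C$ denotes an absolute constant that may change from line to line.

### 5.2 Technical tools

**Lemma 5.1 (Dirichlet).** *For every real $\theta$ and integer $D\ge1$, some integer $1\le d\le D$ has $\|d\theta\|\le1/D$.*

**Lemma 5.2 (Fractional Sobolev embedding).** *If $u$ is smooth on a compact interval $I$, then*
$$\max_{a,b\in I}|u(a)-u(b)|^2\le C|I|^{1/3}\int_I\int_I\frac{|u(\theta)-u(\theta')|^2}{|\theta-\theta'|^{7/3}}\,d\theta\,d\theta'.$$

This is the embedding $W^{2/3,2}\subset C^{0,1/6}$ [DPV12, Theorem 8.2], applied to $u$ minus its mean and rescaled.

### 5.3 Permutation and filter function

In this subsection $n$ is a power of two.

**Lemma 5.3 ([HIKP12, Lemma 2.4]).** *Let $\sigma$ be a uniformly random odd residue. For nonzero $g\in\mathbb Z_n$ and $t>0$, we have $\Pr[\|\sigma g/n\|\le t]\le4t$.*

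Integrating this bound gives, for every $M>0$,
$$\mathbb E\min\{1,(M\|\sigma g/n\|)^{-2}\}\le\int_0^1\frac{4\,dt}{M\sqrt t}=\frac8M. \tag{3}$$

**Lemma 5.4 (Flat filter, [HIKP12, Definition 2.3 and Section 7]).** *For $B\ge1$ and $\delta'\in(0,1)$, there are $G\in\mathbb R^n$ and $\widehat G'\in[0,1]^n$ such that:*

1. *$G$ is supported on an interval of length $O(B\log(n/\delta'))$ and is computable in that time.*
2. *$\widehat G'_j=1$ for $|j|\le n/(4B)$, and $\widehat G'_j=0$ for $|j|\ge n/(2B)$.*
3. *$\|\widehat G-\widehat G'\|_\infty\le\delta'$, and each $\widehat G'_j$ is computable in $O(\log(n/\delta'))$ time.*

## 6 Analysis of the Lower Bound

Section 6.1 constructs the query set. Section 6.2 finds a signal that is almost invisible on a given pattern. Section 6.3 turns this into a lower bound for adaptive algorithms.

### 6.1 A Kakeya-type set for grids

Fix integers $R,\ell\ge1$ and $L\ge0$, and put $q=2^R$ and $J=(\ell+1)^R$. Fix an integer base $s\ge J$. For $1\le i\le R$ and $0\le j\le\ell$, define
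$$b=s^q,\qquad N=b^L,\qquad s_i=s^{2^{i-1}},\qquad Q_i=\prod_{j=0}^{\ell}(s_i+j),\qquad h_{i,j}=\frac{Q_i}{s_i+j}.$$
For each $i$, the numbers $h_{i,j}$ are distinct positive integers. They are at most $b^\ell$, because $s_i+j\le2\sqrt b\le b$.

**Lemma 6.1.** *There is a set of integers $S_0\subset[0,2N)$ with*
$$|S_0|\le2bJ^{L+1}N^{1-1/q}$$
*and the following property. For all positive integers $d_1,\dots,d_R$ with $b^\ell\sum_id_i\le N$, there is an integer $f$ such that*
$$f+\sum_{i=1}^Rd_ih_{i,j_i}\in S_0\qquad\text{for all }\mathbf j=(j_1,\dots,j_R)\in\{0,\dots,\ell\}^R.$$

*Proof.* **The set.** Number the base-$s$ digits from the least significant one, starting at $0$. Call an integer $y\ge0$ *thin* if its digits in positions $q-1,2q-1,\dots,Lq-1$ are all less than $J$. Equivalently,
$$y\bmod b^u<Jb^u/s\qquad\text{for }u=1,\dots,L.$$
Put $\lambda_{\mathbf j}=\prod_i(s_i+j_i)$, so that $\lambda_{\mathbf j}\le2^Rs^{q-1}\le b$. Define
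$$S_0=\{p\in\mathbb Z\cap[0,2N):\ \lambda_{\mathbf j}\,p\text{ is thin for some }\mathbf j\}.$$
The interval $[0,2bN)$ contains exactly $2bN(J/s)^L=2bJ^LN^{1-1/q}$ thin integers. Each of the $J$ maps $p\mapsto\lambda_{\mathbf j}p$ sends $[0,2N)$ injectively into this interval. This proves the size bound.

**Multilinearity.** Let $p_{\mathbf j}=f+\sum_id_ih_{i,j_i}$. For $I\subseteq\{1,\dots,R\}$, write $\mathbf j^I=\prod_{i\in I}j_i$ and $\tau(I)=\sum_{i\notin I}2^{i-1}$. Then
$$
\begin{aligned}
\lambda_{\mathbf j}p_{\mathbf j}
&=f\prod_i(s_i+j_i)+\sum_id_iQ_i\prod_{i'\ne i}(s_{i'}+j_{i'})\\
&=\sum_I\mathbf j^I\,\big(s^{\tau(I)}f+y_I\big),
\end{aligned}\tag{4}
$$
where the first step uses $(s_i+j)h_{i,j}=Q_i$, and the second expands the products. The $y_I$ are nonnegative integers that depend on neither $f$ nor $\mathbf j$. Note that $\tau$ is a bijection onto $\{0,\dots,q-1\}$.

**The translate.** We choose $f\in[0,N)$ so that
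$$\big(s^{\tau(I)}f+y_I\big)\bmod b^u<b^u/s\qquad\text{for all }I\text{ and }1\le u\le L. \tag{5}$$
Condition $(I,u)$ says that digit $qu-1$ of $s^{\tau(I)}f+y_I$ is zero. Associate with it the position $t=qu-1-\tau(I)$. Every position $0\le t<qL$ is associated with exactly one condition.

Digits of $f$ above position $t$ contribute multiples of $b^u$, so they do not affect condition $(I,u)$. Adding $s^t$ to $f$ increases digit $qu-1$ of $s^{\tau(I)}f+y_I$ by one modulo $s$. Hence, once the lower digits of $f$ are fixed, exactly one value of digit $t$ satisfies the condition. Choosing the digits in increasing order gives (5).

**All grid points.** By (4) and (5), $\lambda_{\mathbf j}p_{\mathbf j}$ is congruent modulo $b^u$ to a nonnegative integer smaller than
$$\sum_I\mathbf j^I\cdot\frac{b^u}{s}=\prod_i(1+j_i)\cdot\frac{b^u}{s}\le\frac{Jb^u}{s}\le b^u.$$
So $\lambda_{\mathbf j}p_{\mathbf j}$ is thin. Also $0\le p_{\mathbf j}<N+b^\ell\sum_id_i\le2N$. Therefore $p_{\mathbf j}\in S_0$. ∎

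### 6.2 An almost invisible signal

**Lemma 6.2.** *Let $k,R,K,\Lambda$ be as in Theorem 3.3. There is a set $S$ of $k$ integers in $[0,2k^2)$ with the following property. For every $(R,K,m)$-pattern $\Omega\subset\mathbb R$ satisfying (2), there is a unit vector $c\in\mathbb C^S$ with*
$$\Big|\sum_{g\in S}c_g\,e(gt)\Big|\le k^{-3}\qquad\text{for all }t\in\Omega.$$

*Proof.* Put $\kappa=\log k$ and $q=2^R$. If the right side of (2) is less than $k$, then $|\Omega|<k$, and any $S$ works by linear algebra. So assume $\kappa\ge30(q-1)\Lambda$. In particular, $\Lambda\le\kappa/30$ and $q\le\kappa/\Lambda$. Also $\Lambda\ge1$.

**Part 1. Parameters.** Set
$$r=\lfloor\kappa/\Lambda\rfloor,\qquad \ell=Kr,\qquad \gamma=\frac{\kappa\log^2\kappa}{\Lambda},\qquad s=2^{\lceil\gamma/q\rceil}.$$
Since $\Lambda^3=K\kappa^2\log^2\kappa$, we have
$$2\le\ell\le\frac{K\kappa}{\Lambda}=\frac{\Lambda}{\gamma}\le\frac{\kappa}{900}.$$
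As $R\le\log\kappa$, it follows that $\log J\le\log^2\kappa\le\gamma/q$. Hence $s\ge J$, as Lemma 6.1 requires. Moreover $\gamma\le\log b\le2\gamma$, and so
$$b^\ell\le2^{2\Lambda},\qquad b\le2^\Lambda,\qquad R\le J\le\sqrt b\le2^{\Lambda/2}. \tag{6}$$

Let $N=b^L$ be the largest power of $b$ not exceeding $(k2^{-5\Lambda})^{q/(q-1)}$. Then
$$k^{q/(q-1)}2^{-11\Lambda}\le N\le k^2. \tag{7}$$
We have $L\le2\kappa/\gamma=2\Lambda/\log^2\kappa$, so $J^L\le2^{2\Lambda}$. Lemma 6.1 now gives
$$|S_0|\le2\cdot2^{\Lambda}\cdot2^{\Lambda/2}\cdot2^{2\Lambda}\cdot k2^{-5\Lambda}\le k.$$
Let $S$ be $S_0$, padded to size $k$ with the smallest unused nonnegative integers.

**Part 2. The dilations.** Let $\theta_1,\dots,\theta_R$ be the steps of $\Omega$, and put $M=\lceil2^{15\Lambda}\rceil$. Lemma 5.1 gives integers $1\le d_i'\le Mm$ with $\|d_i'\theta_i\|\le1/(Mm)$.

We take $d_i=\mu_id_i'$ with $\mu_i\in\{1,\dots,J^2\}$, chosen so that the $J$ sums $\sum_id_ih_{i,j_i}$ are distinct. To see that this is possible, suppose that the partial sums over the first $i-1$ indices are distinct. A new coincidence has the form
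$$y+\mu_id_i'h_{i,j}=y'+\mu_id_i'h_{i,j'},$$
where $y,y'$ are such partial sums and $j\ne j'$. There are fewer than $J^2$ of these equations, and each excludes at most one value of $\mu_i$.

Write $d_i\theta_i\equiv\eta_i\pmod 1$ with $|\eta_i|\le J^2/(Mm)$. We have
$$b^\ell\sum_id_i\le b^\ell RJ^2Mm\le2^{19\Lambda}m\le N,$$
where the second step uses (6) and $M\le2^{15.5\Lambda}$, and the last uses (2) and (7). Lemma 6.1 therefore provides $f$ such that all points $f+\sum_id_ih_{i,j_i}$ lie in $S$.

**Part 3. The signal.** For each $i$, choose a unit vector $(c_{i,0},\dots,c_{i,\ell})$ satisfying
$$\sum_{j=0}^\ell c_{i,j}\,e(d_ih_{i,j}a_{i,l})\,h_{i,j}^{\,p}=0\qquad(1\le l\le K,\ 0\le p<r). \tag{8}$$
These are $\ell$ homogeneous equations in $\ell+1$ unknowns, so a solution exists. Put $v_i(t)=\sum_jc_{i,j}e(d_ih_{i,j}t)$. By Cauchy–Schwarz, $|v_i|\le\sqrt{\ell+1}$ everywhere.

At a point $t=a_{i,l}+u\theta_i$ of $\Omega$, we have
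$$
\begin{aligned}
|v_i(t)|&=\Big|\sum_jc_{i,j}\,e(d_ih_{i,j}a_{i,l})\,e(h_{i,j}u\eta_i)\Big|\\
&\le\sqrt{\ell+1}\,\big(2\pi b^\ell J^2/M\big)^r\\
&\le\sqrt{\ell+1}\cdot2^{-9\Lambda r}\\
&\le\sqrt{\ell+1}\cdot k^{-9/2}.
\end{aligned}
$$
The second step expands $e(h_{i,j}u\eta_i)$ to order $r-1$. The polynomial terms cancel by (8), and the Taylor remainder of $e^{\mathbf iy}$ is at most $|y|^r$. The third step uses (6) and $2\pi\le2^{3\Lambda}$. The last uses $r\ge\kappa/(2\Lambda)$.

Finally, let $v(t)=e(ft)\prod_iv_i(t)$. Its $J$ frequencies are distinct elements of $S$. Its coefficient vector is a tensor product of unit vectors, so it has norm one. Every point of $\Omega$ makes some factor small, so $|v|\le\sqrt J\,k^{-9/2}\le k^{-3}$ on $\Omega$. ∎

### 6.3 Main result

*Proof of Theorem 3.3.* Take $S$ from Lemma 6.2. Its elements are distinct modulo $n$.

**The input.** Let $g\in\mathbb C^n$ have independent standard complex Gaussian entries. Let $D$ be the diagonal matrix with entries $1$ on $S$ and $1/(k\sqrt n)$ on $\overline S$. Set $\widehat x=Dg$. By averaging, it suffices to bound the success probability of a deterministic algorithm on this input.

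We have $\mathbb E\|\widehat x_{\overline S}\|_2^2\le k^{-2}$. By Cauchy–Schwarz, $\mathbb E\|\widehat x\|_1^2\le2k^2+2nk^{-2}$. So the right side of (1) has expectation at most $5/k$, and it exceeds $k^{-1/2}$ with probability at most $5k^{-1/2}$.

**An unobserved direction.** Let $E_\Omega$ be the event that the set of positions read is exactly $\Omega$. Both this event and the output on this event are determined by $x_\Omega$.

Fix $\Omega$ with $\Pr[E_\Omega]>0$. Modulo one, $\Omega/n$ is contained in a real $(R,K,m)$-pattern. Let $c$ be the unit vector given by Lemma 6.2, extended by zero outside $S$. Let $y$ be its inverse Fourier transform, with the entries in $\Omega$ replaced by zero. Since $|\Omega|\le k^2$,
$$\|y\|_2\le1,\qquad \|\widehat y-c\|_2^2\le|\Omega|k^{-6}/n\le k^{-4}/n.$$
Hence $\|\widehat y_S\|_2\ge1/2$, and $w=D^{-1}\widehat y$ satisfies $\|w\|_2^2\le1+k^{-2}\le2$.

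Write $g=\zeta w/\|w\|_2+g^\perp$, where $\zeta$ is a standard complex Gaussian independent of $g^\perp$. Changing $\zeta$ moves $x$ along $y$, which vanishes on $\Omega$. Thus $E_\Omega$ and the output on $E_\Omega$ depend only on $g^\perp$.

**The error.** Given $g^\perp$, the vector $\widehat x_S$ equals $\zeta\widehat y_S/\|w\|_2$ plus a fixed vector. On $E_\Omega$, the inequality $\|(x'-\widehat x)_S\|_2^2\le k^{-1/2}$ therefore confines $\zeta$ to a fixed disc of squared radius at most $8k^{-1/2}$. The density of $\zeta$ is at most $1/\pi$, so
$$\Pr\big[E_\Omega\text{ and }\|(x'-\widehat x)_S\|_2^2\le k^{-1/2}\big]\le8k^{-1/2}\Pr[E_\Omega].$$
Summing over $\Omega$ and adding $5k^{-1/2}$ proves the theorem. ∎

## 7 Analysis of the Algorithms

In this section $n$ is a power of two. Both algorithms run the same loop with different rounds. Each round draws an odd $\sigma$ and an $a\in\mathbb Z_n$ uniformly and independently. It then reads $x_{a+\sigma u}$ for $u$ in an interval.

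**Definition 7.1 (Round).** A round receives a nonempty set $U\subseteq S$, a vector $\widehat z$ supported on $S\setminus U$, and a power of two $B$ with $16|U|\le B\le n/2$. It returns $T\subseteq U$ and a vector $\widehat w$ supported on $T$. Put $\widehat y=\widehat x-\widehat z$. The round has *exponent* $\beta$ and *slack* $\nu$ if, for an absolute constant $c_0$,
$$\mathbb E|U\setminus T|\le c_0|U|\Big(\frac{|U|}B\Big)^\beta,\qquad
\mathbb E\|\widehat w-\widehat x_T\|_2^2\le c_0\frac{|U|}B\big(\|\widehat y_{\overline U}\|_2^2+\nu\big).$$

### 7.1 A fast round

**Lemma 7.2.** *There is a round of exponent $1$ and slack $\delta\|\widehat x\|_1^2$ that reads $O(B\log(n/\delta))$ samples. Its expected time is $O\big(k+(B+k|U|/B)\log(n/\delta)\big)$.*

*Proof.* Use Lemma 5.4 with $\delta'=\sqrt{\delta/n}$. Call the $2B$ multiples of $n/(2B)$ *centers*. Folding modulo $2B$ and taking one FFT computes, for all centers $j$,
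$$Y_j=\sum_uG_u\omega^{-ju}x_{a+\sigma u}=\sum_g\widehat x_g\omega^{ga}\widehat G_{j-\sigma g}.$$
Let $h(f)$ be a center nearest to $\sigma f$. Then $|h(f)-\sigma f|\le n/(4B)$, so $\widehat G'_{h(f)-\sigma f}=1$.

**Collisions.** Say that $g\ne f$ *hits* $f$ if $|h(f)-\sigma g|<n/(2B)$. This implies $|\sigma(f-g)|\le3n/(4B)$, so it has probability at most $3/B$ by Lemma 5.3. Let $T$ consist of those $f\in U$ that no element of $U$ hits. Then $\mathbb E|U\setminus T|\le3|U|^2/B$.

**Error.** For $f\in T$, put
$$\widehat w_f=\omega^{-fa}\Big(Y_{h(f)}-\sum_g\widehat z_g\omega^{ga}\widehat G'_{h(f)-\sigma g}\Big).$$
Up to an error of modulus at most $\delta'\|\widehat x\|_1$, the difference $\widehat w_f-\widehat x_f$ equals
$$\sum_{g\notin U}\widehat y_g\,\omega^{(g-f)a}\,\widehat G'_{h(f)-\sigma g}.$$
The set $T$ does not depend on $a$, so averaging over $a$ removes the cross terms. Averaging over $\sigma$ then gives
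$$\mathbb E\big[\mathbf 1_{f\in T}|\widehat w_f-\widehat x_f|^2\big]\le\frac6B\|\widehat y_{\overline U}\|_2^2+\frac{2\delta}n\|\widehat x\|_1^2.$$
Summing over $f\in U$ and using $B\le n$ gives the error bound.

**Time.** Each $\sigma g$ is at distance less than $n/(2B)$ from at most two centers. So $T$ is found by counting, and distinct elements of $T$ have distinct centers. We evaluate $\widehat G'$ only when some $g\in\operatorname{supp}\widehat z$ hits some $f\in T$. The expected number of evaluations is at most $3k|U|/B$. ∎

### 7.2 A round with exact zeros

Put $p=|U|$ and $\theta_g=\sigma g/n$. For $f\in U$, define the Lagrange polynomial
$$L_f(\xi)=\prod_{g\in U\setminus\{f\}}\frac{e(\theta_f+\xi)-e(\theta_g)}{e(\theta_f)-e(\theta_g)}.$$

**Lemma 7.3.** *There is an absolute constant $C_1$ such that the expected number of $f\in U$ violating*
$$\ln|L_f(\xi)|\le C_1(B\|\xi\|)^{2/3}\quad\text{for all }\xi \tag{9}$$
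*is $O(p\sqrt{p/B})$.*

*Proof.* Let $M=\sqrt{pB}$, so that $4\le M\le B$, and let $\rho=1-1/M$. Define
$$\phi(\xi)=\ln|1-\rho e(\xi)|-\tfrac12\ln\rho=\tfrac12\ln\Big(|1-e(\xi)|^2+\frac1{\rho M^2}\Big).$$
This function is smallest at $0$, and $\phi(\pm1/M)-\phi(0)\le2$. Since $|1-e(\xi)|\ge4\|\xi\|$,
$$0\le\phi(\xi)-\ln|1-e(\xi)|\le(M\|\xi\|)^{-2}. \tag{10}$$
Put
$$u(\theta)=\sum_{g\in U}\phi(\theta-\theta_g),\qquad \psi(\theta)=\int_0^1\frac{|u(\theta)-u(\theta')|^2}{\|\theta-\theta'\|^{7/3}}\,d\theta'.$$

**Part 1. An energy bound.** Let $\Phi(v)=\sum_{g\in U}\omega^{gv}$, so that $\sum_v|\Phi(v)|^2=np$. For every integer $H\ge1$,
$$\sum_{t=1}^H\mathbb E|\Phi(\sigma t)|^2\le4Hp. \tag{11}$$
Indeed, for $H<n$, the left side equals $\sum_{v\ne0}|\Phi(v)|^2\Pr[\sigma^{-1}v\in\{1,\dots,H\}]$, and Lemma 5.3 applies to $\sigma^{-1}$. For $H\ge n$, it is at most $\lceil H/n\rceil np$.

For $t\ne0$, the $t$-th Fourier coefficient of $u$ has modulus $\rho^{|t|}|\Phi(\sigma t)|/(2|t|)$. Hence
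$$\mathbb E\int_0^1\psi\le C\sum_{t\ge1}\rho^{2t}t^{-2/3}\,\mathbb E|\Phi(\sigma t)|^2\le Cp\sum_{t\ge1}\rho^{2t}t^{-2/3}\le CpM^{1/3}. \tag{12}$$
The first step uses Parseval's identity and $\int_0^1|1-e(t\xi)|^2\|\xi\|^{-7/3}d\xi\le Ct^{4/3}$. The second uses (11) and summation by parts with decreasing weights.

**Part 2. Two bad events.** Call $f$ *crowded* if
$$\sum_{g\in U\setminus\{f\}}(M\|\theta_f-\theta_g\|)^{-2}>1/4.$$
Truncating each term at $1$ does not change this event. By (3) and Markov's inequality, its probability is at most $32p/M=32\sqrt{p/B}$. If $f$ is not crowded, then $\theta_f$ is at distance at least $2/M$ from all other $\theta_g$ with $g\in U$.

Call $f$ *rough* if some arc $I$ centered at $\theta_f$, with $2/M\le|I|\le1$, has $\int_I\psi>B^{4/3}|I|$. Choose such an arc for each rough, uncrowded $f$. Greedy selection by decreasing length gives disjoint arcs whose threefold enlargements cover all these points. The enlargement of $I$ contains at most $3M|I|/2+1\le2M|I|$ uncrowded points.

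Thus at most $2MB^{-4/3}\int_0^1\psi$ points are rough and uncrowded. By (12), their expected number is $O(p(M/B)^{4/3})=O(p(p/B)^{2/3})$.

**Part 3. The remaining points.** Suppose that $f$ is neither crowded nor rough. Lemma 5.2 gives
$$|u(\theta_f+\xi)-u(\theta_f)|\le C(B|\xi|)^{2/3}\qquad(1/M\le|\xi|\le1/2). \tag{13}$$
Let $V(\xi)=\sum_{g\in U\setminus\{f\}}\ln|1-e(\theta_f+\xi-\theta_g)|$, so that $\ln|L_f(\xi)|=V(\xi)-V(0)$. By (10),
$$V(\xi)\le u(\theta_f+\xi)-\phi(\xi).$$
For $|\xi|\le1/M$, the two sides differ by at most $1$, because $f$ is uncrowded and $\|\theta_f+\xi-\theta_g\|\ge\|\theta_f-\theta_g\|/2$.

These facts and (13) prove (9) for $1/M\le|\xi|\le1/2$. They also give
$$\ln|L_f(\pm1/M)|\ge-C(B/M)^{2/3}.$$
On $[-1/M,1/M]$, the function $\ln|L_f|$ is concave, since $\ln|\sin\pi\xi|$ is concave between its singularities. It vanishes at $0$. Comparing slopes on the two sides of $0$ yields, for $|\xi|\le1/M$,
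$$\ln|L_f(\xi)|\le CM|\xi|(B/M)^{2/3}\le C(B|\xi|)^{2/3}.$$
So (9) holds for $f$. ∎

**Lemma 7.4.** *There is a round of exponent $1/2$ and slack $0$ that reads at most $5B$ samples and takes $\operatorname{poly}(k,B)$ time.*

*Proof.* **The window.** Let $D_h(\xi)=h^{-1}\sum_{u=0}^{h-1}e(u\xi)$, and put
$$W(\xi)=\prod_{j\ge1}D_{\lceil Bj^{-4/3}\rceil}(\xi).$$
All but finitely many factors equal $1$. The degree is at most $B\sum_jj^{-4/3}<4B$, and $W(0)=1$. We have $|D_h(\xi)|\le\min\{1,1/(2h\|\xi\|)\}$. So every factor with $j\le(B\|\xi\|)^{3/4}$ has modulus at most $1/2$, and
$$|W(\xi)|\le2^{1-(B\|\xi\|)^{3/4}}.$$

**The set $T$.** Write $P_f(\xi)=L_f(\xi)W(\xi)=\sum_u\alpha_{f,u}e(u\xi)$, where $\alpha_{f,u}=0$ unless $0\le u<5B$. If (9) holds, then $|P_f(\xi)|\le C(1+B\|\xi\|)^{-3}$, because $2/3<3/4$. Integrating $|P_f(\xi)|$ and $|(1-e(\xi))P_f(\xi)|$ gives, for an absolute constant $C_2$,
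$$|\alpha_{f,u}|\le C_2/B,\qquad|\alpha_{f,u}-\alpha_{f,u-1}|\le C_2/B^2\qquad(u\in\mathbb Z). \tag{14}$$
The round computes these coefficients and lets $T$ be the set of $f\in U$ satisfying (14). Lemma 7.3 gives the required bound on $\mathbb E|U\setminus T|$. Conversely, summing the two inequalities in (14) shows that every $f\in T$ has
$$|P_f(\xi)|^2\le C\min\{1,(B\|\xi\|)^{-2}\}. \tag{15}$$

**Error.** We compute the samples of $y=x-z$ directly. For $f\in T$, put
$$\widehat w_f=\sqrt n\sum_u\alpha_{f,u}\,\omega^{-f(a+\sigma u)}y_{a+\sigma u}
=\widehat x_f+\sum_{g\notin U}\widehat y_g\,\omega^{(g-f)a}P_f(\theta_g-\theta_f).$$
The equality holds because $P_f(0)=1$ and $P_f(\theta_g-\theta_f)=0$ for $g\in U\setminus\{f\}$. Averaging over $a$, and then applying (15) and (3), gives
$$\mathbb E\big[\mathbf 1_{f\in T}|\widehat w_f-\widehat x_f|^2\big]\le C\|\widehat y_{\overline U}\|_2^2/B.$$
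Summing over $f\in U$ completes the proof. ∎

### 7.3 Induction over the rounds

Let $A$ be a sufficiently large absolute constant.

**Algorithm 1** (set query with $R$ rounds of exponent $\beta$).

1. Put $\mu=k^{-1/((1+\beta)^R-1)}$. Let $B$ be the least power of two with $B\ge Ak\max\{1/\mu,1/\epsilon\}$.
2. If $B>n/2$, read all of $x$, which is one progression, and return $\widehat x_S$ using an FFT.
3. Set $S_1=S$ and $\widehat z^{(1)}=0$. Define $B_i=2^{1-i}B$ and $k_i=8^{1-i}k\mu^{(1+\beta)^{i-1}-1}$.
4. For $i=1,\dots,R$:
   - If $S_i=\emptyset$ or $|S_i|>k_i$, leave the loop.
   - Run a round on $(S_i,\widehat z^{(i)},B_i)$ to obtain $T_i$ and $\widehat w^{(i)}$.
   - Set $S_{i+1}=S_i\setminus T_i$ and $\widehat z^{(i+1)}=\widehat z^{(i)}+\widehat w^{(i)}$.
5. Return the current $\widehat z$ as $x'$.

**Lemma 7.5.** *With rounds of exponent $\beta\in[1/2,1]$ and slack $\nu$, Algorithm 1 satisfies $\|(x'-\widehat x)_S\|_2^2\le\epsilon(\|\widehat x_{\overline S}\|_2^2+\nu)$ with probability at least $9/10$.*

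*Proof.* We may assume $B\le n/2$. The definitions give
$$k_i/B_i\le A^{-1}4^{1-i}\min\{\epsilon,\ \mu^{(1+\beta)^{i-1}}\}. \tag{16}$$
Whenever round $i$ runs, we have $1\le|S_i|\le k_i\le B_i/A$, so its input is valid.

**Progress.** Condition on any history in which round $i$ runs. Then
$$\Pr[|S_{i+1}|>k_{i+1}]\le c_0\frac{k_i}{k_{i+1}}\Big(\frac{k_i}{B_i}\Big)^\beta\le8c_0A^{-1/2}2^{1-i},$$
where the first step is Markov's inequality, and the second uses (16) and $k_i/k_{i+1}=8\mu^{-\beta(1+\beta)^{i-1}}$. Since $k_{R+1}=8^{-R}<1$, all of $S$ is resolved except with probability at most $16c_0A^{-1/2}$.

**Error.** Put $X_i=\|(\widehat x-\widehat z^{(i)})_{\overline{S_i}}\|_2^2+\nu$, and keep it constant after the loop ends. When round $i$ runs,
$$X_{i+1}=X_i+\|\widehat w^{(i)}-\widehat x_{T_i}\|_2^2.$$
By Definition 7.1 and (16), $\mathbb EX_{i+1}\le(1+c_04^{1-i}\epsilon/A)\,\mathbb EX_i$. Therefore
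$$\mathbb E[X_{R+1}-X_1]\le(e^{2c_0\epsilon/A}-1)X_1\le4c_0\epsilon X_1/A.$$
The difference $X_{R+1}-X_1$ is nonnegative, so it exceeds $\epsilon X_1$ with probability at most $4c_0/A$. When all of $S$ is resolved, it equals $\|(x'-\widehat x)_S\|_2^2$. For large $A$, the two failure probabilities sum to at most $1/10$. ∎

### 7.4 Main results

*Proof of Theorem 3.4.* Run Algorithm 1 with the round of Lemma 7.2. Lemma 7.5 gives (1), and $B=O(k^{1+1/(2^R-1)}+k/\epsilon)$. We have $\sum_iB_i\le2B$ and $\sum_ik_i/B_i=O(1)$, and at most $1+\log k$ rounds run. So the number of samples and the expected time are $O(B\log(n/\delta))$. The same bound covers Step 2. ∎

*Proof of Theorem 3.5.* Run Algorithm 1 with the round of Lemma 7.4 and $R=\lceil\log_{3/2}\log2k\rceil$. Then $(3/2)^R-1\ge\log k$, so $\mu\ge1/2$ and $B=O(k/\epsilon)$. At most $10B$ samples are read, and Lemma 7.5 applies with $\nu=0$. ∎

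*Proof of Corollary 3.6.* Part 1 follows from Theorem 3.3 with $K=1$ and Theorem 3.4. The upper bound in Part 2 is Theorem 3.5.

For the lower bound, suppose that $R$ progressions and $k\cdot2^{(\log k)^{2/3}}$ samples suffice. Then (2) must fail, so
$$\frac{\log k}{2^R-1}<31(\log k\cdot\log\log k)^{2/3}.$$
This gives $R\ge(\tfrac13-o(1))\log\log k$. ∎

## 8 Conclusion

Noise makes the number of progressions a real cost in Fourier set query. With $R$ progressions, the sample exponent is $1+1/(2^R-1)$, and linear sample complexity takes $\Theta(\log\log k)$ progressions.

Some gaps remain. The lower bound is asymptotic, and we have not optimized its $k^{o(1)}$ loss. For $k\operatorname{polylog}k$ samples, our bounds on the constant in front of $\log\log k$ are $1/3$ and $1$. We also do not know how many starting points a single step needs before near-linear sample complexity becomes possible. Theorem 3.3 shows that it needs $\Omega(\log k/(\log\log k)^2)$.
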